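# A short proof of the Furi–Vignoli type characterizations of Levitin–Polyak well-posedness in constrained vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang and Yang characterized six types of Levitin–Polyak well-posedness of a constrained vector optimization problem by the Kuratowski measure of noncompactness. Their setting is a complete metric space, continuous data, a solid ordering cone and a nonempty set of infimal points. In the same setting, we give one short and self-contained proof of all six characterizations. We then show that the inf-external stability assumed in two of them is redundant. Finally, for convex problems with a finite dimensional decision space, we prove directly that each type of well-posedness is equivalent to the nonemptiness and compactness of the weakly efficient solution set.

**Keywords** Constrained vector optimization · Levitin–Polyak well-posedness · Measure of noncompactness · Inf-external stability · Convex vector program

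## 1 Introduction

Well-posedness in the sense of Tykhonov [14] concerns the convergence of feasible minimizing sequences. Levitin and Polyak [11] also admitted sequences that are only asymptotically feasible. Their notion was developed for scalar problems with explicit constraints in [5, 9], and for vector problems by Huang and Yang [6]. We take the main result of [6] to be its Theorems 2.3–2.8, which characterize six types of well-posedness in the manner of Furi and Vignoli [3]. The purpose of this paper is to give a simpler proof of these theorems.

Let $(X,d_1)$ and $(Z,d_2)$ be metric spaces, and let $X_1\subset X$ and $K\subset Z$ be nonempty and closed. Let $Y$ be a normed space and $C\subset Y$ a closed convex cone with nonempty interior. Write $y\le_C y'$ for $y'-y\in C$, and fix $e\in\operatorname{int}C$. Given continuous maps $f:X\to Y$ and $g:X\to Z$, we study the problem

$$\text{(VP)}\qquad \inf f(x)\quad\text{s.t. } x\in X_1,\ g(x)\in K.$$

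Its feasible set, its set of weakly efficient solutions and its set of infimal points are, respectively,

$$\begin{aligned}
X_0&=\{x\in X_1: g(x)\in K\},\\
X^*&=\{x\in X_0: f(x')-f(x)\notin-\operatorname{int}C,\ \forall x'\in X_0\},\\
V&=\{v\in\operatorname{cl}f(X_0): f(x')-v\notin-\operatorname{int}C,\ \forall x'\in X_0\}.
\end{aligned}$$

As in [6], $X_0$ and $V$ are assumed to be nonempty throughout. In particular, $C\ne Y$.

The function $\xi(y)=\min\{t: y\le_C te\}$ is continuous, convex and monotone (see, e.g. [12]). It also satisfies

$$\xi(y)<t\iff te-y\in\operatorname{int}C. \tag{1}$$

Let $d_A$ denote the distance to a set $A$. Infeasibility is measured by one of the two residuals

$$r_1(x)=d_{X_0}(x),\qquad r_2(x)=d_K(g(x)).$$

Both are continuous, and the zeros of either one in $X_1$ are exactly the points of $X_0$.

**Definition 1.1** ([6]) Let $j\in\{1,2\}$. A sequence $\{x_k\}\subset X_1$ with $r_j(x_k)\to0$ is called

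1. *$(1,j)$-minimizing* if $d_V(f(x_k))\to0$;
2. *$(2,j)$-minimizing* if $f(x_k)\le_C v_k+\epsilon_ke$ for some $v_k\in V$ and $0<\epsilon_k\to0$;
3. *$(3,j)$-minimizing* if $\liminf_{k\to\infty}\inf_{v\in V}\xi(v-f(x_k))\ge0$.

(VP) is called *$(i,j)$-well-posed* if $X^*\neq\emptyset$ and every $(i,j)$-minimizing sequence has a subsequence converging to a point of $X^*$.

In the terminology of [6], the indices $i=1,2,3$ give Levitin–Polyak (LP) well-posedness of types I, II and III, and $j=2$ gives well-posedness in the generalized sense.

**Definition 1.2** ([6]) (VP) is called *inf-externally stable* if $f(X_0)\subset V+C$.

**Remark 1**

1. The definition of $V$ in [6] is printed with $\operatorname{int}C$ in place of $-\operatorname{int}C$. This is a misprint, since the proofs there use the sign above. Those proofs also take minimizing sequences in $X_1$, as we do.
2. The proofs in [6] treat the three types separately and leave the generalized cases to analogy. For each type, they identify $X^*$ with the intersection of a family of closed approximate solution sets. They then obtain Hausdorff convergence from Kuratowski's intersection theorem [10] and return to sequences through a further criterion. Necessity is derived from the compactness of $X^*$ and an excess estimate. The same scheme is used in later work (see, e.g. [2, Theorem 3.10]).
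3. Our proof needs none of these intermediate results. Instead, one estimate for the distance to a fixed closed subset of $Y$ covers all six cases. The two metric arguments that accompany it are classical. One is the selection of a separated sequence, familiar from the proof that sequential compactness implies total boundedness. The other is the observation on tails of sequences that underlies Kuratowski's theorem.

The complete proof of the six characterizations is in Sect. 2. The remaining sections are supplements. Section 3 removes the stability assumption, and Sect. 4 treats convex problems in finite dimensions.

## 2 Furi–Vignoli type characterizations for (generalized) LP well-posedness

In this section, we prove the six characterizations simultaneously. For $A\subset X$, the Kuratowski measure $\alpha(A)\in[0,+\infty]$ is the infimum of all $\delta>0$ such that finitely many sets of diameter at most $\delta$ cover $A$. For $\epsilon>0$, the approximate solution sets of [6] are

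$$\begin{aligned}
T_1^j(\epsilon)&=\{x\in X_1: r_j(x)\le\epsilon,\ d_V(f(x))\le\epsilon\},\\
T_2^j(\epsilon)&=\{x\in X_1: r_j(x)\le\epsilon,\ f(x)\le_C v+\epsilon e\text{ for some }v\in V\},\\
T_3^j(\epsilon)&=\{x\in X_1: r_j(x)\le\epsilon,\ \inf_{v\in V}\xi(v-f(x))\ge-\epsilon\}.
\end{aligned}$$

Fix $i$ and $j$, and drop them from the notation. The sets $T(\epsilon)$ increase with $\epsilon$. By Definition 1.1, any choice of points $x_k\in T(1/k)$ is a minimizing sequence, and any minimizing sequence lies eventually in each $T(\epsilon)$.

Consider the set of values that no feasible point strictly improves:

$$W=Y\setminus(f(X_0)+\operatorname{int}C).$$

It is closed. The definitions and the inclusion $C+\operatorname{int}C\subset\operatorname{int}C$ give

$$V\subset W,\qquad W-C\subset W,\qquad X^*=\{x\in X_1: r(x)=0,\ f(x)\in W\}. \tag{2}$$

**Lemma 2.1** *If $i=3$, assume that (VP) is inf-externally stable. Then, for each $\epsilon>0$, the set $T(\epsilon)$ is nonempty and*

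$$d_W(f(x))\le\epsilon\max\{1,\|e\|\},\qquad\forall x\in T(\epsilon). \tag{3}$$

*Proof* By (1),

$$\inf_{v\in V}\xi(v-f(x))\ge-\epsilon\iff f(x)-\epsilon e\notin V+\operatorname{int}C. \tag{4}$$

We have $V+\operatorname{int}C\subset f(X_0)+\operatorname{int}C$, because $V\subset\operatorname{cl}f(X_0)$ and $\operatorname{int}C$ is open. Stability gives the reverse inclusion. Hence, when $i=3$, condition (4) says exactly that $f(x)-\epsilon e\in W$, and (3) follows. When $i=2$, (3) follows from $f(x)-\epsilon e\in V-C\subset W$. When $i=1$, it follows from $V\subset W$.

Next, take $v\in V$. Choose $x\in X_0$ with $f(x)$ so close to $v$ that $\|f(x)-v\|\le\epsilon$ and $f(x)\le_C v+\epsilon e$. Then $f(x)-\epsilon e\in W$ by (2), so $x\in T(\epsilon)$ in all three cases. □

**Theorem 2.1** ([6, Theorems 2.3–2.8]) *Let $X$ be complete and $V\neq\emptyset$. Let $i\in\{1,2,3\}$ and $j\in\{1,2\}$. If $i=3$, assume that (VP) is inf-externally stable. Then (VP) is $(i,j)$-well-posed if and only if*

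$$\lim_{\epsilon\to0}\alpha(T_i^j(\epsilon))=0. \tag{5}$$

*Proof* Necessity. If (5) fails, there is $\delta>0$ such that $\alpha(T(\epsilon))>2\delta$ for all $\epsilon>0$. Then no $T(1/k)$ is covered by finitely many closed balls of radius $\delta$. We can therefore choose $x_k\in T(1/k)$ successively, with $d_1(x_k,x_m)>\delta$ for all $m<k$. This minimizing sequence has no convergent subsequence, so (VP) is not well-posed.

Sufficiency. Let $\{x_k\}$ be a minimizing sequence. Each $T(\epsilon)$ contains all but finitely many of its terms, so

$$\alpha(\{x_k:k\ge1\})\le\alpha(T(\epsilon)),\qquad\forall\epsilon>0.$$

By (5), the sequence is totally bounded. As $X$ is complete and $X_1$ is closed, a subsequence converges to some $\bar x\in X_1$. We have $r(x_k)\to0$, and $d_W(f(x_k))\to0$ by (3). Continuity and (2) give $\bar x\in X^*$. Finally, a minimizing sequence exists because every $T(1/k)$ is nonempty. Hence $X^*\ne\emptyset$. □

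## 3 Relation between type III LP well-posedness and inf-external stability

In this section, we show that the extra assumption for $i=3$ follows from either side of the equivalence. For $x_0\in X_0$, consider the closed set

$$A(x_0)=\{x\in X_0: f(x)\le_C f(x_0)\}.$$

The next lemma is the classical argument by compact sections. Versions of it appear in [12], in the proof of [6, Proposition 2.3], and in [4].

**Lemma 3.1** *If $A(x_0)$ is compact, then there is $u\in X^*$ with $f(u)\le_C f(x_0)$. In particular, $f(x_0)\in V+C$.*

*Proof* Let $u$ minimize $\xi\circ f$ on $A(x_0)$. Suppose that $f(u)-f(x)\in\operatorname{int}C$ for some $x\in X_0$. Then $x\in A(x_0)$, and $\xi(f(x))<\xi(f(u))$ by (1), which is impossible. Thus $u\in X^*$, and so $f(u)\in V$. □

**Theorem 3.1** *Let $X$ be complete, $V\ne\emptyset$ and $j\in\{1,2\}$. Then (VP) is $(3,j)$-well-posed if and only if $\alpha(T_3^j(\epsilon))\to0$ as $\epsilon\to0$. Either condition implies that (VP) is inf-externally stable.*

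*Proof* The necessity part of Theorem 2.1 did not use stability. It therefore suffices to derive stability from (5).

Suppose that $x_0\in X_0$ and $f(x_0)\notin V+C$. For $x\in A(x_0)$ and $\epsilon>0$, we have $f(x)-\epsilon e\le_C f(x_0)$, and so $f(x)-\epsilon e\notin V+\operatorname{int}C$. By (4), $A(x_0)\subset T_3^j(\epsilon)$ for every $\epsilon>0$. Thus the closed set $A(x_0)$ is totally bounded, hence compact. Lemma 3.1 now gives $f(x_0)\in V+C$, a contradiction. □

## 4 Application to convex vector programs

In this section, we use the set $W$ to prove Theorems 2.9 and 2.10 of [6] as well. Those theorems assume $Y=R^l$, $C=R^l_+$ and $\operatorname{int}K\ne\emptyset$, and their proofs rest on a level-boundedness theorem from [7]. We need neither these restrictions nor that theorem. Related results can be found in [1] and, for set-valued problems with general solid cones, in [8]. We claim no novelty for the extension to general cones.

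**Assumption 4.1** $X$ is a finite dimensional normed space, $X_1$ is convex, $Z$ is a normed space and $K$ is a closed convex cone. For all $x,x'\in X_1$ and $\theta\in[0,1]$, the point $z=\theta x+(1-\theta)x'$ satisfies

$$f(z)\le_C\theta f(x)+(1-\theta)f(x'),\qquad g(z)\in\theta g(x)+(1-\theta)g(x')+K.$$

Since $d_K$ is convex and does not increase when an element of $K$ is added to its argument, $r_2$ is convex on $X_1$. Consequently, $X_0$ and $r_1$ are convex, and $Y\setminus W=f(X_0)+\operatorname{int}C$ is open and convex.

We use the following standard fact [13, Corollary 8.7.1]: if one sublevel set of a closed proper convex function on $R^n$ is nonempty and bounded, then all its sublevel sets are bounded.

**Theorem 4.1** *Let Assumption 4.1 hold, and let $i\in\{1,2,3\}$ and $j\in\{1,2\}$. Then (VP) is $(i,j)$-well-posed if and only if $X^*$ is nonempty and compact.*

*Proof* Necessity. We have $f(X^*)\subset V$, and $V$ does not meet $V+\operatorname{int}C$. By Definition 1.1 and (1), every sequence in $X^*$ is minimizing. Well-posedness therefore makes $X^*$ nonempty and compact.

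Sufficiency. First, we show that

$$f(X_0)\subset f(X^*)+C. \tag{6}$$

Fix $x^*\in X^*$ and put $\psi(x)=\xi(f(x)-f(x^*))$. This function is continuous and convex on the closed convex set $X_0$. Its sublevel set at height $0$ is $A(x^*)$, which is nonempty and, by (2), contained in $X^*$. So all sublevel sets of $\psi$ on $X_0$ are bounded. Since $\psi\le\psi(x_0)$ on $A(x_0)$, every $A(x_0)$ is compact. Lemma 3.1 now gives (6) and inf-external stability.

Second, let $\{x_k\}$ be a minimizing sequence. By (3), there are $y_k\in W$ with $\|f(x_k)-y_k\|\to0$. By (2), every cluster point of $\{x_k\}$ lies in $X^*$. It remains to prove that $\{x_k\}$ is bounded.

The Hahn–Banach theorem provides continuous linear functionals $\lambda_k$ such that

$$\lambda_k(y_k)<\lambda_k(y),\qquad\forall y\in f(X_0)+\operatorname{int}C. \tag{7}$$

Each $\lambda_k$ is nonzero and nonnegative on $C$, hence positive on $\operatorname{int}C$. Let $u_k$ minimize $\lambda_k\circ f$ on $X^*$. By (6), it also minimizes $\lambda_k\circ f$ on $X_0$. Therefore the half-space

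$$H_k=\{y\in Y:\lambda_k(y)\le\lambda_k(f(u_k))\}$$

lies in $W$. It contains $f(u_k)$, and it contains $y_k$, as we see by taking $y=f(u_k)+te$ in (7) and letting $t\downarrow0$. For $z=\theta x_k+(1-\theta)u_k$ with $\theta\in[0,1]$, convexity yields

$$f(z)-\theta(f(x_k)-y_k)\le_C\theta y_k+(1-\theta)f(u_k)\in H_k\subset W.$$

By (2) and the convexity of $r$, it follows that

$$d_W(f(z))\le\|f(x_k)-y_k\|,\qquad r(z)\le r(x_k),\qquad\forall z\in[u_k,x_k]. \tag{8}$$

We finish with the usual truncation of segments (cf. [2, Theorem 4.1]). Take $\rho>\max_{u\in X^*}\|u\|$, and suppose that $\|x_k\|\ge\rho$ for infinitely many $k$. For these $k$, choose $z_k\in[u_k,x_k]$ with $\|z_k\|=\rho$. The points $z_k$ have a cluster point of norm $\rho$, and it belongs to $X^*$ by (8) and (2). This contradicts the choice of $\rho$. Hence $\{x_k\}$ is bounded. □
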